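# Solving Min-Cost Dynamic Generalized Flows with Quadratic Losses and Continuously Varying Demands: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fully steerable grid with quadratic line losses, dynamic optimal power flow is a finite convex program as long as demands are piecewise constant. For continuously varying demands, the known discretization uses a number of time steps that is exponential in the number of digits requested.

Our main contribution is an algorithm for piecewise polynomial demands and cumulative production costs whose running time is polynomial in $\log(1/\varepsilon)$. The analysis is smoothed. We assume that extra production is always available at a finite price, that the data are well scaled relative to a parameter $\sigma$, and that they carry independent noise of size $\sigma$. For $n$ nodes and input length $L$, the algorithm returns a feasible $\varepsilon$-optimal flow with probability $1-\rho$ in time $(L/\sigma\rho)^{O(\log n)}\log^{O(1)}(1/\varepsilon)$. The exponent becomes $O(1)$ if the noise is redrawn sufficiently (polynomially) often, or if a bounded number of nodes have cumulative costs.

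We obtain corresponding bounds on the number of analytic pieces of the optimal flow. We also show that without noise the problem is #P-hard, already for affine demands.

# 1 Introduction

Electricity demand changes continuously, and a generator with a limited stock of water or fuel ties all moments of the planning horizon together. Rothschild [2023] models this as a min-cost dynamic generalized flow with quadratic losses. For piecewise constant demands, and under a strict feasibility assumption, he solves it in time polynomial in $\log(1/\varepsilon)$. For general demands, his Chapter 5 uses a number of time steps proportional to $1/\varepsilon$.

We ask whether high accuracy remains affordable once demands vary continuously. In the worst case it does not, unless #P is easy. After a small random perturbation of a well-scaled instance, it does.

## 1.1 Background

Static concave generalized flows can be computed to high accuracy combinatorially [Végh, 2011], and faster algorithms have recently appeared [arXiv:2612.06765].

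In continuous time, the closest results concern separated continuous linear programs. Pullan [1995] proves that piecewise analytic data give piecewise analytic optima. Weiss [2008] and Shindin and Weiss [2017] give finite simplex-type algorithms without polynomial bounds. The approximation scheme of Fleischer and Sethuraman [2005] is polynomial in $1/\varepsilon$. Parametric flows can have exponentially many breakpoints [Carstensen, 1983], and NP-hard problems can be encoded in them [Disser and Skutella, 2013].

Smoothed analysis is due to Spielman and Teng [2004]. As in Beier and Vöcking [2006], our time bounds depend on the failure probability. The closest smoothed result is that of Brunsch et al. [2015], which bounds the expected number of breakpoints of a linear min-cost flow as the flow value grows.

Cumulative costs create a difficulty that a parametric problem does not have. The shadow price of each stock is determined by the whole horizon, so it depends on the noise. With many stocks, these prices could conceivably cancel the noise and steer the network back to a degenerate state. Chapter 4 limits how well they can do so. We know of no earlier smoothed bound for a continuous-time flow problem with such coupling.

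## 1.2 Problem statements

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and $m$ lines. Orient each line $e=(a,b)$ arbitrarily. A signed flow $x_e$ enters the line at $a$ if it is positive and at $b$ if it is negative, and $|x_e|-r_ex_e^2$ arrives at the other end. The line thus draws
$$y_{ae}(x_e)=x_e+r_e(x_e^-)^2,\qquad y_{be}(x_e)=-x_e+r_e(x_e^+)^2$$
from its endpoints. With $y_v(x)=\sum_{e\ni v}y_{ve}(x_e)$, a node of demand $d_v$ must produce $p_v=d_v+y_v(x)$.

**Problem 1 (Dynamic flow with polynomial demands).**

*Given:*

- $G$, with resistances $r_e$ and capacities $u_e$;
- periods of lengths $\ell_1,\dots,\ell_k$ summing to 1, each with its own clock $t\in[0,1]$;
- polynomial demands $d_{vi}(t)$, given as dense lists of coefficients;
- marginal costs $\psi_v$, which are non-decreasing step functions on $[0,\infty)$, with $\Psi_v(p)=\int_0^p\psi_v$;
- a set $R\subseteq V$ of $s$ *reservoirs*, whose cost depends on their cumulative production.

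*Task:* Find measurable flows with $|x_{ei}(t)|\le u_e$ and $p_{vi}(t)\ge0$ that minimize
$$\sum_{v\notin R}\sum_i\ell_i\int_0^1\Psi_v(p_{vi}(t))\,dt+\sum_{v\in R}\Psi_v(X_v),\qquad X_v=\sum_i\ell_i\int_0^1p_{vi}(t)\,dt .$$

All data are rational, and $L$ denotes their encoding length. The last step of $\psi_v$ is unbounded, so a production limit is expressed by a finite price for exceeding it. This differs from the hard limits of Rothschild [2023], and corresponds to the expensive slack source proposed in his Chapter 6.

**Definition 1 (Scaled instance).** For $\sigma\le1/2$, an instance is *$\sigma$-scaled* if

- capacities and demands lie in $[0,1]$;
- marginal costs lie in $[\sigma,1]$ and resistances in $[\sigma,1/\sigma]$;
- all steps of each $\psi_v$ have width at least $\sigma$, and all jumps have height at least $\sigma$.

**Definition 2 (Perturbation).** The *$\sigma$-perturbation* uses independent noise variables, uniform on $[0,\sigma]$. In each period, one is added to every capacity, one to every demand, and one to every node's cost per unit produced. In addition, the first step of each reservoir $v$ is widened by a noise variable $\xi_v$.

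For $k=1$, the noise is constant over the whole horizon. Algorithms read its bits on demand, and time is measured in bit operations. We take $\sigma,\rho,\varepsilon\le1/2$ to be powers of two.

## 1.3 Outlook

**Theorem 1.** *There are an absolute constant $c$ and an algorithm with the following properties. Consider the $\sigma$-perturbation of a $\sigma$-scaled instance of Problem 1, and let*
$$\kappa=\begin{cases}1,&\text{if }\max_i\ell_i\le\rho(\sigma/n)^c,\\ 1+\min\{s,\log n\},&\text{otherwise.}\end{cases}$$

1. *With probability at least $1-\rho$, the algorithm returns a feasible piecewise polynomial flow in time $(L/\sigma\rho)^{O(\kappa)}\log^{O(1)}(1/\varepsilon)$. This flow is uniformly within $\varepsilon$ of the optimal flow, and its cost is within $\varepsilon$ of the optimal cost.*
2. *With probability at least $1-\rho$, the optimal flow has at most $(L/\sigma\rho)^{O(\kappa)}$ analytic pieces.*

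Subdividing the periods before drawing the noise brings any $\sigma$-scaled instance into the case $\kappa=1$, at a polynomial cost in $L$.

**Theorem 2.** *Given an unperturbed instance and $\varepsilon$ in binary, computing the optimal cost to within $\varepsilon$ is #P-hard under Turing reductions. This holds for $\frac12$-scaled instances with one period, affine demands and no reservoirs.*

Chapter 2 derives Theorem 1 from two propositions, which are proved in Chapters 3 and 4. Chapter 5 proves Theorem 2.

Throughout, unmarked norms are Euclidean, and
$$K_0=(n/\sigma)^{O(1)},\qquad K=(L/\sigma\rho)^{O(1)}\ge K_0$$
are sufficiently large fixed polynomials. Note that $K_0$ does not depend on the number of periods.

# 2 Algorithm development

## 2.1 Reducing to static programs

**Program 1 (Static flow).** Given: $d\in\mathbb R^V$, $u\in[0,\infty]^E$, and convex functions $C_v:\mathbb R\to\mathbb R$ with all subgradients in $[\sigma/2,2]$.
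$$\text{minimize}\quad F(x)=\sum_vC_v(d_v+y_v(x))\qquad\text{subject to}\quad|x_e|\le u_e .$$

Each $y_v$ is convex, and $\sum_vy_v(x)=\sum_er_ex_e^2$. Hence $F$ is $\sigma^2$-strongly convex and has a unique minimizer.

A flow $x$ is optimal exactly when there are *prices* $\pi_v\in\partial C_v(p_v)$ for which $x$ minimizes $\pi\cdot y(x)$ subject to the capacities. We then call $(x,\pi)$ an *optimal pair*. Minimizing line by line, this condition says that $x_e$ is the projection onto $[-u_e,u_e]$ of
$$\chi_e(\pi)=\frac{\pi_b-\pi_a}{2r_e\max\{\pi_a,\pi_b\}},\qquad e=(a,b).\tag{1}$$

This is an increasing function of $\pi_b/\pi_a$, and flow moves only towards higher prices. Moreover, optimal flows satisfy $1-2r_e|x_e|\ge\sigma/4$. On that range each $y_{ve}$ is monotone, with
$$\sigma/4\le|y_{ve}'|\le1.\tag{2}$$

Write $\psi_v^\circ=\psi_v$ for $v\notin R$ and $\psi^\circ_v=0$ for $v\in R$. The *breakpoints* of $v$ are 0 and the jump points of $\psi_v^\circ$.

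A parameter $z=(d,u,\eta)\in\mathbb R^{2n+m}$ defines the instance of Program 1 with
$$C_v'(p)=\psi_v^\circ(p)+\eta_v\quad(p>0),\qquad C_v'(p)=\sigma/2\quad(p<0),\qquad C_v(0)=0.$$
We call $z$ *admissible* if $d_v,u_e\in(0,2]$, $\eta_v\in[0,1]$ for $v\notin R$, and $\eta_v\in[\sigma,2]$ for $v\in R$. Its optimal flow, production and value are $x(z)$, $p(z)$ and $\operatorname{val}(z)$.

**Lemma 1.** *For admissible $z$, all prices are at least $\sigma$ and $p(z)\ge0$. This remains true if a capacity is replaced by $\infty$.*

*Proof.* A node of least price receives no flow. It therefore produces at least its demand, which is positive, so its price is at least $\sigma$. Negative production would require the price $\sigma/2$. ∎

Extend each $\Psi_v$ linearly to the negative axis. Its conjugate $\Psi_v^*$ is piecewise linear with domain $[\min\psi_v,\max\psi_v]$. Let $\Lambda$ be the product of these domains over $v\in R$.

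For $\lambda\in\Lambda$, let $z_i(t,\lambda)$ consist of the perturbed demands, the perturbed capacities and the cost noise at time $t$ of period $i$, with $\lambda_v$ added to $\eta_v$ for $v\in R$. This parameter is almost surely admissible. Define
$$\Phi(\lambda)=\sum_i\ell_i\int_0^1\operatorname{val}(z_i(t,\lambda))\,dt-\sum_{v\in R}\bigl(\xi_v\lambda_v+\Psi_v^*(\lambda_v)\bigr).$$

The first sum is a minimum of affine functions of $\lambda$, so it is concave. The static optimum is unique and continuous in $z$, so the gradient of this sum is the cumulative production
$$X(\lambda)=\sum_i\ell_i\int_0^1p_R(z_i(t,\lambda))\,dt .$$

**Lemma 2.** *Let $\lambda^*$ maximize $\Phi$, and let $z_i^*(t)=z_i(t,\lambda^*)$. Then*
$$\lambda_v^*\in\partial\Psi_v(X_v(\lambda^*)-\xi_v)\qquad(v\in R),\tag{3}$$
*and $x(z_i^*(t))$ is the optimal flow of the perturbed instance, unique up to null sets.*

*Proof.* Condition (3) is the optimality condition for $\Phi$. Up to a constant, reservoir $v$ costs
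$$\Psi_v(X_v-\xi_v)\ge\lambda^*_v(X_v-\xi_v)-\Psi_v^*(\lambda^*_v).$$
Substituting this lower bound separates the objective over time. By Lemma 1, the stated flow is feasible, and it is the unique minimizer of the bound. By (3), the bound is tight for it. ∎

## 2.2 Following the flow through a period

A *trajectory* of period $i$ is an admissible path $z(t)$, $t\in[0,1]$, that differs from $z_i^*(t)$ by a constant vector. The following is proved in Chapter 3.

**Proposition 1.** *There are $O(L)$ real functions $f$ of admissible $z$, called switching functions, with these properties.*

*(a) The maps $x$, $p$ and every $f$ are $K_0$-Lipschitz. They can be evaluated to within $\delta$ in time polynomial in $L+\log(1/\sigma\delta)$.*

*(b) Every $f$ has a direction $\zeta$ with $\|\zeta\|_1\le1$ such that, whenever $z$ and $z+\tau\zeta$ are admissible,*
$$|\tau|\le K_0\bigl(|f(z)|+|f(z+\tau\zeta)|\bigr).$$

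*(c) Suppose no $f$ vanishes along a trajectory during an interval $I\ni t_0$. Then there is a holomorphic function on the disc $|t-t_0|\le1/K$, bounded by $K$, that agrees with $(x,p)$ on the part of $I$ inside the disc.*

By Markov's inequality, a polynomial of degree $D$ that is bounded by 1 on $[0,1]$ has $j$-th derivative at most $(2D^2)^j$ there. Thus $x$, $p$ and every $f$ are $K$-Lipschitz in $t$ along trajectories.

**Algorithm 1 (Approximate one period).**

*Data:* a trajectory and an accuracy $\delta$.

Cut $[0,1]$ into equal dyadic intervals of length between $1/16K$ and $1/8K$. Treat an interval of length $h$ and midpoint $t_0$ as follows.

1. If $Kh\le\delta$, evaluate $(x,p)$ at $t_0$ to within $\delta/2$ and use this constant.
2. Otherwise evaluate all switching functions at $t_0$ to within $Kh/2$. If all results exceed $Kh$ in absolute value, interpolate $(x,p)$ at $N+1$ equidistant points, where $N=\lceil\log_2(K/\delta)\rceil$. Use samples of accuracy $2^{-N-1}\delta$.
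3. Otherwise split the interval and treat both halves.

Let $B_i(w)$ be the measure of the set of $t\in[0,1]$ at which some switching function has $|f(z_i^*(t))|\le w$.

**Lemma 3.** *Algorithm 1 approximates every coordinate of $(x,p)$ uniformly to within $\delta$, and spends time polynomial in $L+\log(K/\delta)$ per interval. If the trajectory is within $\Delta$ of $z_i^*$, the number of splits is at most*
$$\sum_{h=2^{-j}\in(\delta/K,\,1]}\frac{B_i(2Kh+K\Delta)}{h}.\tag{4}$$

*Proof.* Step 1 is accurate by the Lipschitz bound.

If Step 2 interpolates, no switching function vanishes on the interval. By Proposition 1(c) and Cauchy's estimates, exact interpolation has error at most $K(2Kh)^{N+1}\le\delta/2$. The absolute values of the Lagrange basis polynomials sum to at most $2^N$, so sampling errors add at most $\delta/2$.

If an interval is split, some $|f|$ is at most $2Kh$ on all of it. Along $z_i^*$, the same $|f|$ is then at most $2Kh+K\Delta$ there. Intervals of equal length do not overlap, which gives (4). ∎

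The bound (4) mentions only the optimal trajectory. We will keep $\delta$ proportional to $\Delta$, and so will never need to know how the intermediate prices depend on the noise.

## 2.3 Finding the reservoir prices

Let $\alpha=\rho\sigma/36n^2$, and let $\varsigma$ be $\rho\sigma/6$ divided by the number of noise variables. We take $K\ge2/\varsigma$.

**Definition 3 (Good noise).** The event $\mathcal G$ holds if every noise variable lies in $[\varsigma,\sigma-\varsigma]$ and
$$\Phi(\lambda^*)-\Phi(\lambda)\ge\alpha\|\lambda-\lambda^*\|^2\qquad\text{for all }\lambda\in\Lambda.\tag{5}$$

The next lemma quantifies the known principle that a generic linear term makes a convex program nondegenerate [Drusvyatskiy and Lewis, 2011].

**Lemma 4.** $\Pr[\mathcal G]\ge1-2\rho/3$.

*Proof.* The first condition fails with probability at most $\rho/3$.

For (5), fix all noise except $\xi_v$, and let $\varphi(\xi_v)=\max\Phi$, defined for all real $\xi_v$. This function is convex with slopes in $[-1,0]$, so $\varphi''$ is a measure of mass at most 1.

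Put $M=1/4n\alpha$. By the Hardy–Littlewood maximal inequality, all $\xi_v$ outside a set of measure $3/M$ satisfy $\varphi''([\xi_v-w,\xi_v+w])\le2Mw$ for every $w>0$. At such a point, $\varphi'(\xi_v)=-\lambda_v^*$. For every $\lambda\in\Lambda$ and every real $w$, we get
$$\Phi(\lambda)-w\lambda_v\le\varphi(\xi_v+w)\le\Phi(\lambda^*)-w\lambda_v^*+Mw^2 .$$
Optimizing over $w$ gives $\Phi(\lambda^*)-\Phi(\lambda)\ge n\alpha(\lambda_v-\lambda_v^*)^2$.

This holds for all $v\in R$, and hence implies (5), except with probability $3n/M\sigma=\rho/3$. ∎

Quadratic growth makes the proximal gradient method converge linearly [Drusvyatskiy and Lewis, 2018]. Its step is
$$T(\lambda)=\arg\min_{\lambda'\in\Lambda}\ \sum_{v\in R}\Psi_v^*(\lambda'_v)+\frac{K_0}2\Bigl\|\lambda'-\lambda-\frac{X(\lambda)-\xi}{K_0}\Bigr\|^2 .$$
This is computed coordinatewise, and it is 1-Lipschitz in the value supplied for $X(\lambda)-\xi$.

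As $X$ is $K_0$-Lipschitz, Lemma 2.3 of Beck and Teboulle [2009] gives
$$\Phi(\lambda^*)-\Phi(T(\lambda))\le\frac{K_0}2\bigl(\|\lambda-\lambda^*\|^2-\|T(\lambda)-\lambda^*\|^2\bigr).$$
On $\mathcal G$, with $\beta=\alpha/4K_0$, we conclude that
$$\|T(\lambda)-\lambda^*\|\le(1+8\beta)^{-1/2}\|\lambda-\lambda^*\|\le(1-2\beta)\|\lambda-\lambda^*\|.\tag{6}$$

## 2.4 Final algorithm

**Algorithm 2 (Solve Problem 1).** Let $\delta=\varepsilon/K^4$ and $\Delta_j=n(1-\beta)^j$. Start at a vertex $\lambda^0$ of $\Lambda$.

1. For $j=0,1,\dots$ while $\Delta_j>\delta$, run Algorithm 1 on every $z_i(\cdot,\lambda^j)$ with accuracy $\beta\Delta_j/4n$. Integrate the productions, and round to obtain $\lambda^{j+1}\in\Lambda$ within $\beta\Delta_j$ of $T(\lambda^j)$.
2. At the final prices, lower all demands and capacities by $\delta$ and run Algorithm 1 with accuracy $\delta/n$. Return the resulting flow.

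It remains to bound $B_i$. The following is proved in Chapter 4.

**Proposition 2.** *For every period $i$ and every $w>0$, we have $\mathbb E[\mathbf 1_{\mathcal G}B_i(w)]\le K^{O(\kappa)}w$.*

*Proof of Theorem 1.* Assume $\mathcal G$. By (6) and induction, $\|\lambda^j-\lambda^*\|\le\Delta_j$ for all $j$.

The trajectories of Step 2 are admissible because $\delta<\varsigma$. With respect to the true data, their optimal flows leave $\delta$ of every capacity unused and give every node a production of at least $\delta$. Each $y_{ve}$ is 1-Lipschitz on $|x_e|\le1/r_e$, and degrees are below $n$. An error of $\delta/n$ per line therefore preserves feasibility.

These trajectories are within $K\delta$ of the optimal ones. The output is thus within $2K^2\delta\le\varepsilon$ of the optimal flow, and its cost is within $4m\cdot2K^2\delta\le\varepsilon$ of the optimal cost.

There are $K^{O(1)}\log(1/\varepsilon)$ calls of Algorithm 1. In each call, the accuracy and the bound on the distance to $z_i^*$ are deterministic, and their ratio is at least $K^{-O(1)}$. By (4) and Proposition 2, the total number of splits, multiplied by $\mathbf 1_{\mathcal G}$, has expectation at most $K^{O(\kappa)}\log^2(1/\varepsilon)$. It exceeds $3/\rho$ times this bound with probability at most $\rho/3$. Together with Lemma 4, this proves part 1.

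For part 2, let $Z_i$ count the times at which some switching function vanishes along $z_i^*$. These functions are $K$-Lipschitz in $t$, so $Z_i\le\liminf_{w\to0}KB_i(w)/w$. Fatou's lemma gives $\mathbb E[\mathbf 1_{\mathcal G}Z_i]\le K^{O(\kappa)}$. Between these times the flow is analytic, by Proposition 1(c), and we conclude as before. ∎

# 3 Sensitivity analysis

## 3.1 For the optimal flow

Rothschild [2023] bounds the sensitivity of the optimal value. We need the sensitivity of the flow itself. Part (a) below is a lossy relative of the ripple theorem of Granot and Veinott [1985]. For two optimal pairs, we write $\Delta$ for the primed quantity minus the unprimed one.

**Lemma 5.** *Let $x$ and $x'$ solve two instances of Program 1.*

*(a) If only the demands differ, then $\|\Delta x\|_\infty\le16\sigma^{-2}\|\Delta d\|_1$.*

*(b) If only one finite capacity $u_e$ differs, then $\|\Delta x\|_\infty\le32\sigma^{-2}|\Delta u_e|$.*

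*(c) If only the costs differ, each by a $\theta$-Lipschitz function, then $\|\Delta x\|\le2\sqrt m\,\theta/\sigma^2$.*

*Proof.* (a) Let $q_v=\pi_v'/\pi_v$, and let $e=(a,b)$ have $\Delta x_e\ne0$. By (1), $q_a\ne q_b$. After exchanging the two instances if necessary, $q:=\max\{q_a,q_b\}>1$. The set $S=\{v:q_v\ge q\}$ contains exactly one endpoint of $e$. We make three observations.

- Every $v\in S$ has $\Delta p_v\ge0$, because its price has risen.
- A line $e'$ inside $S$ has $\sum_{v\in e'}\pi_v'\Delta y_{ve'}\le0$, because $x'$ minimizes $\pi'\cdot y$ line by line.
- A line $e'$ with exactly one endpoint $v$ in $S$ has $\Delta y_{ve'}\le0$, by (1). For $e'=e$, (2) strengthens this to $\pi'_v\Delta y_{ve}\le-\sigma^2|\Delta x_e|/8$.

Summing gives
$$0\le\sum_{v\in S}\pi_v'\Delta p_v\le2\|\Delta d\|_1-\sigma^2|\Delta x_e|/8 .$$

(b) Minimizing over all other lines leaves a strongly convex function of $x_e$. Hence $x_e$ is the projection onto $[-u_e,u_e]$ of the optimal value $\bar x_e$ for $u_e=\infty$, and $|\Delta x_e|\le|\Delta u_e|$. The other flows solve Program 1 on $G-e$, with demands that differ by at most $2|\Delta u_e|$ in total. Now apply (a).

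(c) Strong convexity and (2) give $\sigma^2\|\Delta x\|^2\le\theta\|\Delta y\|_1\le2\sqrt m\,\theta\|\Delta x\|$. ∎

The function $\pi\cdot y$ is also $\sigma^2$-strongly convex. Any two optimal pairs with the same capacities therefore satisfy
$$\sum_v\Delta\pi_v\,\Delta y_v\le-\sigma^2\|\Delta x\|^2.\tag{7}$$
A node whose cost and demand are unchanged contributes a non-negative term to the left side.

## 3.2 Switching functions

A *corner* of $v$ is a point $(\bar p,c+\eta_v)$, where $\bar p$ is a breakpoint and $c$ is the value of $\psi^\circ_v$ on an adjacent step.

**Definition 4 (Switching functions).** Each line $e$ has the *capacity functions* $\bar x_e\pm u_e$ and the *direction function* $\bar x_e$, where $\bar x_e$ is its optimal flow when $u_e$ is replaced by $\infty$.

Each corner has the *corner function* $\tilde p_v-\bar p$. Here $\tilde p_v$ is the optimal production of $v$ when $C_v'(p)$ is replaced by the projection of $c+\eta_v+p-\bar p$ onto $[\sigma/2,2]$.

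Suppose an optimal pair has $(p_v,\pi_v)$ at a corner, or $\chi_e(\pi)\in\{0,\pm u_e\}$. It is then also optimal for the corresponding modified program, so the corresponding switching function vanishes.

*Proof of Proposition 1(a).* All modified programs are instances of Program 1, so Lemma 5 gives the Lipschitz bounds. It also allows us to truncate the parameters to polynomially many bits. The ellipsoid method minimizes a Lipschitz convex function over a box in time polynomial in the input length and the number of digits [Grötschel et al., 1988]. We apply it on $|x_e|\le\min\{u_e,1/2r_e\}$. Strong convexity turns accuracy in value into accuracy in $x$. ∎

*Proof of Proposition 1(b).* Write $f$ and $f'$ for the two values. We give directions of length $(n/\sigma)^{O(1)}$, which can then be normalized.

For a capacity function, raise $u_e$ by $\tau$. This leaves $\bar x_e$ unchanged, so $|\tau|\le|f|+|f'|$.

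For a corner function, lower $d_v$ by $\tau$ and raise $\eta_v$ by $\tau$. In the modified program, both $\Delta y_v$ and $\Delta\pi_v$ are then within $|f|+|f'|$ of $\tau$. By (7), their product is non-positive. Hence $|\tau|\le|f|+|f'|$.

For the direction function of $e=(a,b)$, put $A=m/\sigma^2$. Raise $(d_b,\eta_b)$ and lower $(d_a,\eta_a)$ by $(A\tau,\tau)$. Consider optimal pairs for $u_e=\infty$. By Lemma 1 and the monotonicity of $\psi^\circ$,
$$(\Delta\pi_b-\tau)(\Delta y_b+A\tau)\ge0,\qquad(\Delta\pi_a+\tau)(\Delta y_a-A\tau)\ge0 .$$
Adding these and using (7),
$$A\tau\,\Delta(\pi_b-\pi_a)\ge2A\tau^2+\sigma^2\|\Delta x\|^2-2\sqrt m\,|\tau|\,\|\Delta x\|\ge A\tau^2 .$$
By (1), $|\pi_b-\pi_a|\le4|\bar x_e|/\sigma$. Therefore $|\tau|\le4(|f|+|f'|)/\sigma$. ∎

## 3.3 Patterns

**Definition 5 (Pattern).** A *pattern* $P$ assigns one of the following states to each node and each line. Every component of the graph on $V$ formed by the open lines must contain a pinned node.

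| State | Equation | Margins |
|---|---|---|
| $v$ *pinned* to a step $[p^-,p^+]$ of value $c$ | $\pi_v=c+\eta_v$ | $p_v-p^-$ and $p^+-p_v$ |
| $v$ *free* at a breakpoint $\bar p$ between values $c^-<c^+$ | $p_v=\bar p$ | $\pi_v-c^--\eta_v$ and $c^++\eta_v-\pi_v$ |
| $e$ *open* | $x_e=\chi_e(\pi)$ | $u_e-\chi_e(\pi)$ and $u_e+\chi_e(\pi)$ |
| $e$ *saturated* with sign $\pm$ | $x_e=\pm u_e$ | $\pm\chi_e(\pi)-u_e$ |

Infinite margins are omitted. At $\bar p=0$, the lower margin is $\pi_v-\sigma/2$.

An admissible $z$ *has* pattern $P$ if these equations, together with $p=d+y(x)$, have a solution with non-negative margins. Such a solution is an optimal pair. We call $z$ *interior* to $P$ if all margins are positive.

**Lemma 6.**

*(a) Every admissible $z$ has a pattern.*

*(b) If $z$ is interior to $P$, then its optimal pair is unique, and it is interior to no other pattern.*

*(c) If $z_0$ has pattern $P$, then the equations of $P$ have a unique solution with positive prices for each $z$ within $1/K$ of $z_0$. On this ball, the vector of all margins and price differences is $K$-Lipschitz and has a $K$-Lipschitz Jacobian.*

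*(d) In (c), take any margins that are below $\min\{\sigma/2,\min_eu_e\}$ at $z_0$, possibly together with the price difference across one line. Their Jacobian at $z_0$ has a right inverse of norm at most $K$.*

*Proof.* (a) Choose optimal prices that maximize $\sum_v\pi_v$. Pin $v$ if $\pi_v$ is its marginal cost on a closed step containing $p_v$, and open $e$ if $|\chi_e(\pi)|\le u_e$. All other nodes are free, and all other lines are saturated. If a component had no pinned node, its prices could be multiplied by a factor slightly above 1 and remain optimal. This contradicts their maximality.

(b) The optimal flow is unique, and $P$ can be read off from it. The flow determines the prices of the pinned nodes and, by (1), the price ratios along open lines. It therefore determines all prices.

(c) The open lines contribute $-\nabla H(\pi)$ to $y$, where
$$H(\pi)=\sum_{e=(a,b)\text{ open}}\frac{(\pi_a-\pi_b)^2}{4r_e\max\{\pi_a,\pi_b\}} .$$
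The Hessian of $H$ is continuous on the positive orthant. Its quadratic form is
$$h\mapsto\sum_{e=(a,b)\text{ open}}\frac{\min\{\pi_a,\pi_b\}^2}{2r_e\max\{\pi_a,\pi_b\}}\Bigl(\frac{h_a}{\pi_a}-\frac{h_b}{\pi_b}\Bigr)^2 .$$
Every free node is joined to a pinned node by fewer than $n$ open lines. The form is thus positive definite in the free coordinates, which gives uniqueness.

On $[\sigma/2,3]^V$, the same argument bounds the smallest eigenvalue from below by $(\sigma/n)^{O(1)}$. There the Hessian and the gradients of the $\chi_e$ are bounded and Lipschitz, with constants $(n/\sigma)^{O(1)}$.

Write the equations for the free prices as $Y(\pi,z)=0$, and let $J=\partial_\pi Y$ at the solution for $z_0$. The map
$$\pi\mapsto\pi-J^{-1}Y(\pi,z)\tag{8}$$
is then a contraction of a ball of radius $(\sigma/n)^{O(1)}$ into itself, provided that $\|z-z_0\|\le(\sigma/n)^{O(1)}$. This gives existence. Implicit differentiation gives the stated bounds.

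(d) By Definition 1 and Lemma 1, at most one chosen margin belongs to each node or line, and none is of the form $\pi_v-\sigma/2$. Prescribe rates of change for the chosen functions. We realize them as follows.

1. Move one price to obtain the prescribed price difference, and keep all other prices fixed.
2. Move each $u_e$ to obtain the prescribed margin of $e$.
3. At a free node, move $\eta_v$ to obtain its margin and keep $p_v$ fixed. At a pinned node, move $p_v$ to obtain its margin and let $\eta_v$ follow $\pi_v$.
4. Let $x$ follow its equations, and move $d$ so that $p=d+y(x)$.

This solves the linearized equations. The resulting velocity of $z$ is linear in the prescribed rates, with norm $(n/\sigma)^{O(1)}$. ∎

*Proof of Proposition 1(c).* A zero margin makes a switching function vanish. So at each $t\in I$, the trajectory is interior to some pattern. By Lemma 6(b) and (c), this pattern is locally constant, hence constant on $I$, and the prices are continuous. No $\chi_e$ vanishes, so the signs of the $\chi_e$ are constant too.

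With these signs fixed, $Y$ is rational in $\pi$, and its denominators are powers of single prices. The estimates behind (8) therefore hold on complex balls as well. The derivative bounds in Section 2.2 give
$$|d_{vi}(t)-d_{vi}(t_0)|\le e^{2D^2|t-t_0|}-1$$
for complex $t$, where $D\le L$ bounds the degrees.

Thus, for $|t-t_0|\le1/K$, the iterates of (8) converge uniformly to a holomorphic solution inside the ball. By continuity and uniqueness of the fixed point, this solution equals the true prices on $I$. The flows and productions are rational functions of these prices and of the demands, and are bounded by $K$. ∎

# 4 Smoothed analysis

Fix a period $i$, a time $t$ and a switching function $f$, and write $z^*=z_i^*(t)$. By Fubini's theorem and a union bound, Proposition 2 follows from
$$\Pr[\mathcal G\text{ and }|f(z^*)|\le w]\le K^{O(\kappa)}w.\tag{9}$$
We prove this with exponent $O(1)$ for short periods, and with exponents $O(1+s)$ and $O(\log n)$ in general.

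We will use a simple volume bound. Suppose an event meets every line $\{\theta+\tau\zeta\}$ through the noise cube in a set of $\tau$ of measure at most $w$. Projecting the cube along $\zeta$ shows that
$$\Pr[\text{event}]\le w\|\zeta\|_1/\sigma.\tag{10}$$

## 4.1 Short periods

A short period has little influence on $\lambda^*$. We exploit this by a stability argument of the kind used by Bousquet and Elisseeff [2002].

Consider two good noise vectors, with functions $\Phi$ and $\Phi'$. If $\Phi-\Phi'$ is $C$-Lipschitz, adding (5) for both gives
$$\|\Delta\lambda^*\|\le C/2\alpha.\tag{11}$$

**Lemma 7.** *If $\ell_i\le\alpha/K_0^3$, the probability in (9) is at most $4K_0w/\sigma$.*

*Proof.* Move the noise of period $i$ in the direction $\zeta$ of Proposition 1(b). Take two points on such a line, with parameters differing by $\tau$, at which the event in (9) holds. By Proposition 1(a), we may apply (11) with $C=\ell_iK_0|\tau|$. Hence $\|\Delta\lambda^*\|\le|\tau|/2K_0^2$. Now Proposition 1(a) and (b) give
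$$|\tau|\le K_0\bigl(2w+K_0\|\Delta\lambda^*\|\bigr)\le2K_0w+|\tau|/2 .$$
So $|\tau|\le4K_0w$, and (10) applies. ∎

We choose the constant $c$ of Theorem 1 so that $\rho(\sigma/n)^c\le\alpha/K_0^3$.

## 4.2 Few reservoirs

Here we change variables from $\xi$ to $\lambda^*$, as in the analysis of objective perturbation by Chaudhuri et al. [2011].

**Lemma 8.** *The probability in (9) is at most $K^{O(1+s)}w$.*

*Proof.* Each $\lambda_v^*$ either equals a value of $\psi_v$ or lies strictly between two consecutive values. Fix one of these at most $(2L)^s$ possibilities, and let $S$ contain the coordinates of the second kind. By (3), $\xi_S=X_S(\lambda^*)-\bar p_S$ for a fixed vector $\bar p_S$ of jump points.

Condition on all noise except $\xi$. Let $U$ be the set of $\lambda_S$ allowed by our choice for which $|f(z_i(t,\lambda))|\le w$. The event forces $\xi_S$ into a $K_0$-Lipschitz image of $U$. Its conditional probability is thus at most $(K_0/\sigma)^{|S|}\operatorname{vol}(U)$.

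For each fixed $\lambda$, Proposition 1(b) and (10) give $\Pr[|f(z_i(t,\lambda))|\le w]\le2K_0w/\sigma$. Integrating over $\lambda_S$ gives $\mathbb E\operatorname{vol}(U)\le2K_0w/\sigma$. ∎

## 4.3 The general case

We first show that the reservoir prices cannot cancel the noise in any one fixed direction.

**Lemma 9.** *There is a linear map $W$ from $\mathbb R^{2n+m}$ to the noise space, with $\|W\|\le K$, such that whenever $\theta$ and $\theta+Wg$ are both good,*
$$\|\Delta z^*\|\le K\|g\|\qquad\text{and}\qquad g\cdot\Delta z^*\ge\|g\|^2/2 .$$

*Proof.* Split $g$ into $g_R$, its coordinates $\eta_v$ with $v\in R$, and the rest $g_0$. Put
$$A=\max\{K_0/\alpha,\,4m/\sigma^2\},\qquad h=4A^4g_R .$$
The shift $Wg$ adds $g_0$ to the corresponding noise of period $i$. It also adds $h$ to the reservoirs' cost noise in every period, and subtracts $Ah$ from $\xi$.

In every period, the reservoirs' total prices then change by $\mu=\Delta\lambda^*+h$. In particular, $\Delta z^*=(\mu,g_0)$. By (11),
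$$\|\Delta\lambda^*\|\le\frac{K_0(\|h\|+\|g_0\|)+A\|h\|}{2\alpha}\le A\bigl(A\|h\|+\|g_0\|\bigr).$$
This proves the first inequality.

Write the change in cumulative production as $Y+Y'$. Here $Y$ is caused by the price change $\mu$ alone, and $Y'$ by then applying $g_0$. Proposition 1(a) gives $\|Y'\|\le A\|g_0\|$.

Under the price change alone, strong convexity gives, at each instant,
$$-\mu\cdot\Delta p_R\ge\sigma^2\|\Delta x\|^2\ge\|\Delta p_R\|^2/A .$$
Integrating and using Jensen's inequality, $-\mu\cdot Y\ge\|Y\|^2/A$.

Condition (3) and the monotonicity of subdifferentials give $(Y+Y'+Ah)\cdot(\mu-h)\ge0$. Hence
$$\begin{aligned}A\,h\cdot\mu&\ge A\|h\|^2+h\cdot Y+\|Y\|^2/A-Y'\cdot\Delta\lambda^*\\&\ge\tfrac34A\|h\|^2-A^2\|g_0\|\bigl(A\|h\|+\|g_0\|\bigr).\end{aligned}$$
It follows that $h\cdot\mu\ge\|h\|^2/2-2A^4\|g_0\|^2$. Therefore
$$g\cdot\Delta z^*=\frac{h\cdot\mu}{4A^4}+\|g_0\|^2\ge\frac{\|g\|^2}2 .\qquad∎$$

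Lemma 9 keeps $z^*$ from concentrating near a single smooth hypersurface, but there may be exponentially many patterns. We will show that only $K^{O(q)}$ patterns with $q$ small margins can occur near one point. Making half of those margins much smaller is unlikely enough to pay for all of these patterns.

The *test functions* of a pattern are its margins, together with $\pi_b-\pi_a$ if $f$ is the direction function of $e=(a,b)$. Put $\nu=2n+m$. We take $K$ to be at least 11, at least $\nu$, and at least the number of test functions. On $\mathcal G$, the ball of radius $1/K$ around $z^*$ is admissible, and all capacities of $z^*$ exceed $1/K$.

**Lemma 10.** *Suppose that $\mathcal G$ holds and $|f(z^*)|\le w\le1/2K$. Then every pattern of $z^*$ has a test function of absolute value at most $2Kw$.*

*Proof.* For a direction function, $|\bar x_e|<u_e$, so $\chi_e(\pi)=x_e=\bar x_e$. By (1), $|\pi_b-\pi_a|\le4w/\sigma$.

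Otherwise, take an optimal pair of the modified program defining $f$. For a capacity function, change $u_e$ to $|\bar x_e|$. For a corner function, change $d_v$ and $\eta_v$ by at most $w$ each, so that the pair sits exactly at the corner. In both cases we obtain a point $z'$ within $2w$ of $z^*$ that has an optimal pair with $|\chi_e|=u_e$ or with a node at a corner.

By Lemma 6(b), $z'$ is interior to no pattern. By Lemma 6(c), some margin at $z^*$ is therefore at most $2Kw$. ∎

**Lemma 11.** *Let $\vartheta=K^{-24}$, $0<\tau\le\vartheta$, $0<w\le\vartheta\tau$ and $q\ge1$. Let $\mathcal A$ be the event that $\mathcal G$ holds and $z^*$ has a pattern whose test functions satisfy the following:*

- *exactly $q$ have absolute value at most $\tau$;*
- *at least $q'=\lceil q/2\rceil$ have absolute value at most $\vartheta\tau$;*
- *at least one has absolute value at most $w$.*

*Then $\Pr[\mathcal A]\le K^{24}w/\tau$.*

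*Proof.* Let $Q\subset\mathbb R^\nu$ be the cube of side $\tau K^{-5}$ centered at 0, and let $g$ be uniform in $Q$. By translation invariance,
$$\operatorname{vol}(\mathcal A)=\int\Pr_g[\theta+Wg\in\mathcal A]\,d\theta .$$
The integrand vanishes outside the noise cube, since $\|Wg\|\le\varsigma$. It thus suffices to fix $\theta$ and bound the fraction of $Q$ taken up by
$$U=\{g\in Q:\theta+Wg\in\mathcal A\}.$$

Put $\varrho=\tau K^{-2}$. By Lemma 9, the points $z^*(g)$ with $g\in U$ have pairwise distances at most $\varrho/K$.

*Counting patterns.* Let $P$ witness $\mathcal A$ at one of these points, say $z_P$. Let $J$ be the Jacobian there of its $q_1\le q$ margins that are at most $\tau$. By Lemma 6(d), the row space of $J$ contains a vector $h_0$ with
$$Jh_0=\varrho K^{-4}\mathbf 1,\qquad\|h_0\|\le\varrho K^{-2}.$$

Consider all $h$ whose component in the row space is within $\varrho K^{-6}$ of $h_0$, and whose orthogonal component has norm at most $\varrho(1-1/K)$. Then $\|h\|\le\varrho$. At $z_P+h$, the $q_1$ small margins are at least
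$$\varrho K^{-4}-\varrho K^{-5}-K\varrho^2>0 .$$
The other margins are at least $\tau-K\varrho>0$. So all these points are interior to $P$.

The product of the unit balls of two orthogonal complements contains the unit ball. Our points therefore fill at least a fraction $K^{-6q}(1-1/K)^\nu\ge K^{-6q}/4$ of the ball of radius $\varrho$ around $z_P$.

All these balls, for all $P$, lie in one ball of radius $\varrho(1+1/K)$. Its volume is larger by a factor of at most $e$. By Lemma 6(b), the interiors of different patterns are disjoint. Hence at most $4eK^{6q}\le K^{7q}$ patterns occur.

*Bounding one pattern.* Fix $P$. Also fix an ordered list $\varphi$ of $q'$ test functions, in one of at most $K^{q'}$ ways. Let $U'\subseteq U$ be the set where $P$ is a witness, $|\varphi_1|\le w$, and all other $|\varphi_j|\le\vartheta\tau$. Now let $J$ be the Jacobian of $\varphi$ at the point $z^*$ of one element of $U'$.

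Take two elements of $U'$ whose difference $\Delta g$ lies in the row space of $J$. By Lemma 9, the projection of $\Delta z^*$ onto this space has norm at least $\|\Delta g\|/2$. Lemma 6(c) and (d) then give
$$\|\Delta\varphi\|\ge\|J\Delta z^*\|-\varrho\|\Delta z^*\|\ge\Bigl(\frac1{2K}-\varrho K\Bigr)\|\Delta g\|\ge\frac{\|\Delta g\|}{K^2}.$$
Every translate of the row space therefore meets $U'$ in $q'$-dimensional volume at most $K^{2q'}\cdot2w\,(2\vartheta\tau)^{q'-1}$.

The projection of $Q$ along the row space is a zonotope of volume at most $\nu^{q'}(\tau K^{-5})^{\nu-q'}$. So $U'$ takes up at most a fraction $K^{9q'}\vartheta^{q'-1}w/\tau$ of $Q$.

Summing over patterns and lists, and using $q\le2q'$, we get
$$\frac{\operatorname{vol}(U)}{\operatorname{vol}(Q)}\le K^{7q+10q'}\vartheta^{q'-1}\frac w\tau\le K^{24}\frac w\tau .\qquad∎$$

### Finishing the proof of Proposition 2

Let $j_0=\lceil\log_2(n+m+1)\rceil$, $\tau_j=\vartheta^{j+1}$ and $w'=2Kw$. If $w'>\tau_{j_0+1}$, then (9) holds trivially with exponent $O(\log n)$.

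Otherwise, assume the event in (9) and choose a pattern of $z^*$. Let $n_j$ count its test functions of absolute value at most $\tau_j$. Each node and each line has at most one small margin, so $n_0\le n+m+1$. Lemma 10 gives $n_{j_0+1}\ge1$.

Consequently, some $j\le j_0$ has $n_{j+1}\ge n_j/2$. This is the event of Lemma 11 for $\tau=\tau_j$, $q=n_j$ and the threshold $w'$. A union bound over $j$ and $q$ bounds the probability in (9) by
$$(j_0+1)(n+m+1)\,K^{24}\,\frac{2Kw}{\tau_{j_0}}=K^{O(\log n)}w .$$
Together with Lemmas 7 and 8, this proves Proposition 2, and hence Theorem 1. ∎

# 5 Hardness without noise

We let a minimum cut read the binary digits of $t$ and evaluate a formula on them. Evaluating circuits by geometrically decreasing capacities goes back to Goldschlager et al. [1982]. Enumerating candidate solutions along a parameter is the idea of Disser and Skutella [2013].

*Proof of Theorem 2.* We count the satisfying assignments of a CNF formula in $l$ variables.

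*Gates.* A gate outputs 1 if its score is positive, and 0 otherwise. For $j=1,\dots,l$, introduce gates $b_j$ and $\bar b_j$ with respective scores
$$t-2^{-j}-\sum_{j'<j}2^{-j'}(1-\bar b_{j'}),\qquad 2^{-j}+\sum_{j'<j}2^{-j'}b_{j'}-t .$$
Each clause gets a gate whose score is the sum of its literals minus $\frac12$. The last gate has score $\frac12$ minus the number of clause gates equal to 0.

List the gates in this order as $g_1,\dots,g_N$, with scores $S_1,\dots,S_N$. Each score is affine in $t$ and in the earlier gates, with non-negative coefficients on the gates. Its absolute value is at most $N$.

Call $t$ *regular* if its distance from $2^{-l}\mathbb Z$ is at least $\gamma=2^{-2l-4}$. The other times have measure $2^{-l-3}$. For regular $t$, sequential evaluation gives scores of absolute value at least $\gamma$. It makes $b_j$ the $j$-th binary digit of $t$, $\bar b_j$ its complement, and $g_N$ the value of the formula.

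*Energies.* Let $\omega=\gamma/4N$ and
$$\mathcal E_t(g)=-\sum_{j=1}^N\omega^jg_jS_j(t,g),\qquad g\in\{0,1\}^N.$$
Let $\mathcal E'_t$ omit the last gate. For regular $t$, a vector that first deviates from sequential evaluation at $j$ has an energy that is higher by at least
$$\omega^j\gamma-2N\sum_{j'>j}\omega^{j'}>0 .$$
So sequential evaluation minimizes both energies.

The difference $\min\mathcal E'_t-\min\mathcal E_t$ always lies in $[0,\omega^N/2]$. For regular $t$, it equals $\omega^N/2$ times the value of the formula. Therefore
$$2^{l+1}\omega^{-N}\int_0^1(\min\mathcal E'_t-\min\mathcal E_t)\,dt\tag{12}$$
is within $1/8$ of the number of satisfying assignments.

*Networks.* For bits, $-2gg'=|g-g'|-g-g'$. Either energy, evaluated at the indicator of a set $U$, thus has the form
$$u(U,V\setminus U)-\sum_{v\in U}a_v(t),$$
with non-negative capacities $u$ and affine functions $a_v$.

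For a small $\mu>0$, give the lines capacities $\mu u_e$ and resistance 1. Give node $v$ the demand $\frac12+\mu a_v(t)$ and the cost $\Psi_v(p)=\frac12p+\frac12(p-\frac12)^+$. For small enough $\mu$, this instance is $\frac12$-scaled, and every flow within the capacities has $p\ge0$.

Without losses, the max-flow min-cut theorem gives the optimal cost at time $t$ as
$$\tfrac12\sum_vd_v(t)-\tfrac\mu2\min\mathcal E_t ,$$
and likewise for $\mathcal E'_t$. Losses add at most $\mu^2\sum_eu_e^2$.

We can therefore choose $\mu$ and $\varepsilon$ of polynomial bit length so that $\varepsilon$-approximations of the two optimal costs determine (12) to within $1/8$. Rounding gives the count. ∎

# 6 Discussion and future directions

## 6.1 Model assumptions

The finite price for extra production and the lower bounds on costs and resistances are used throughout, and they enter the running time through $\sigma$. We have not treated hard production limits or rechargeable storage. With storage, the vector $\lambda$ would become a function of time, and Chapter 4 does not cover this.

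## 6.2 Algorithmic assumptions

For many reservoirs and long periods, our bound is only quasi-polynomial. The factor $\log n$ in the exponent comes from the choice of scale at the end of Chapter 4. We do not know whether it is necessary. We have also made no attempt to optimize the constant exponents, and the algorithm has not been implemented.

# 7 Summary

With continuously varying demands, computing the optimal cost of a dynamic flow with quadratic losses to high accuracy is #P-hard. For perturbed $\sigma$-scaled instances with finitely priced extra production, the optimal flow has few analytic pieces with high probability, and it can be computed in time polynomial in the number of digits. The dependence on the other parameters is quasi-polynomial in general, and polynomial for short periods or boundedly many reservoirs.
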